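# Interior-point Methods Travel Light: Wasserstein Barycenters in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barycenter of $N$ measures with $m$ atoms each, on a prescribed support of size $m$, solves a linear program with about $Nm^2$ variables. Ge, Wang, Xiong and Ye showed that an interior-point iteration for this program takes $O(Nm^3)$ flops and $O(Nm^2)$ memory. We lower both bounds by a factor $m$, up to logarithms. We also reduce the number of iterations to $\tilde O(\sqrt m)$, with only polylogarithmic dependence on $N$ and on the accuracy. The whole program is thus solved in $\tilde O(Nm^{5/2})$ flops and $\tilde O(Nm)$ memory. For squared Euclidean costs in dimension at most four and many measures, a variant runs in time sublinear in the number of variables.

## 1 Introduction

The Wasserstein barycenter [2] averages probability measures while respecting the geometry of the underlying space, and is widely used in imaging and clustering. In fixed dimension, $N$ measures with $m$ atoms each are described by $O(Nm)$ numbers. The linear program for their barycenter on $m$ given points is $m$ times larger, so accurate solvers are limited by memory as well as by time.

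One line of work uses first-order or regularized methods, such as iterative Bregman projections [5], dual extrapolation [11] and operator splitting [25]. Their iterations are cheap, but their running time bounds are polynomial in $1/\varepsilon$.

A second line achieves logarithmic dependence on $1/\varepsilon$. Ge, Wang, Xiong and Ye [12, Theorem 4.3] solve the normal equations of an interior-point method (IPM) in $O(Nm^3)$ flops with $O(Nm^2)$ memory. Among general solvers, that of Lee and Sidford [17] gives a bound here that the later ones [6, 13] do not improve. One can also run a cutting-plane method [18] on the barycenter weights, with a fast transport solver [7] as the oracle. The known space-efficient IPMs either use memory quadratic in the number of equality constraints [20] or apply to minimum-cost flow [9], and the barycenter program is not a flow problem [19].

We develop the Coupling-Weighted Interior-Point Method (CWIPM). The table compares it with the best high-accuracy bounds that we know how to obtain from the literature. Polylogarithmic factors are omitted, $\omega<2.38$ is the matrix multiplication exponent, and $\delta>0$ is any constant.

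| Method | Iterations | Total flops | Memory |
|---|---|---|---|
| [12], with the standard iteration bound | $\sqrt N\,m$ | $N^{3/2}m^4$ | $Nm^2$ |
| [17] | $\sqrt{Nm}$ | $N^{5/2}m^{5/2}$ | $N^2m^2$ |
| [18] with [7] | $m$ | $Nm^3$ | $Nm+m^2$ |
| **CWIPM, any costs** | $\sqrt m$ | $Nm^{5/2}$ | $Nm$ |
| **CWIPM, points in the plane** | $\sqrt m$ | $Nm^{3/2+\delta}+m^{\omega+1/2+\delta}$ | $Nm^{1+\delta}+m^2$ |

**Few iterations.** We weight each variable by its influence on the $m$ constraints that couple the measures, plus $1/N$ times its influence within its own transport problem. The weights sum to $\tilde O(m)$, although the program has rank $\Theta(Nm)$. Between two solves of the coupling system, each transport problem advances at its own pace.

**Nearly linear memory.** A random rescaling forces all but $\tilde O(m)$ weights per measure down to a negligible default value, which need not be stored.

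**Sublinear time in low dimension.** For squared Euclidean costs, the remaining weights can be located by range reporting. In dimension at most four, and for $N\ge m^{0.9}$, the total time is polynomially smaller than $Nm^2$.

Several ingredients are borrowed. Weighted central paths and the exponential potential for tracking weights come from Lee and Sidford [16], and their primal-dual form with leverage scores from [8]. The reduction to an $m\times m$ coupling system is that of [12]. We estimate scores as in [22] and round as in [4]. Our random levels are related to Clarkson's constraint sampling [10], and geometric separation was used for barycenters in [3]. To our knowledge, the coupling weights, the asynchronous path following and the sparsification of the weights by random levels are new.

Section 2 fixes notation. Section 3 describes the path and bounds its length. Section 4 gives the implementation and the main theorem, and Section 5 states its limits. All proofs are in the appendix.

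## 2 Background and Preliminaries

Given probability vectors $a^{(t)}\in\mathbb R^m$ and cost matrices $D^{(t)}\in[0,1]^{m\times m}$, the pre-specified support problem is
$$\mathrm{OPT}=\min_{w,\Pi}\ \sum_{t=1}^N\langle D^{(t)},\Pi^{(t)}\rangle\quad\text{s.t.}\quad \Pi^{(t)}\mathbf 1=w,\ \ \Pi^{(t)\top}\mathbf 1=a^{(t)},\ \ \Pi^{(t)}\ge0. \tag{1}$$
Unequal supports are padded to the largest size. The costs are not stored. We assume that each entry can be computed in $\tilde O(1)$ flops, as holds for the costs $D^{(t)}_{ij}=\|\mathbf x_i-\mathbf q^{(t)}_j\|^2$ of [12] in fixed dimension $d$.

As in [12], we count flops and stored reals in exact arithmetic. A square root, exponential, logarithm or random draw is one flop. For $\varepsilon\in(0,1)$, let $K=\max\{Nm/\varepsilon,K_0\}$ and $\Lambda=\ln K$, where $K_0$ is a large constant. The notation $\tilde O$ hides powers of $\Lambda$, and "with high probability" means with probability at least $1-K^{-3}$.

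Products and quotients of vectors are entrywise, and $\circ$ is the entrywise product of matrices. We write $\|x\|_A^2=x^\top Ax$ and $\langle x,x'\rangle_\tau=\sum_e\tau_ex_ex'_e$, with norm $\|x\|_\tau$. The relation $A\approx_hA'$ means $e^{-h}A'\preceq A\preceq e^hA'$.

We use three known facts.

- **(F1)** [15] Let $L$ be the Laplacian of a connected weighted graph with $n$ edges, with the row and column of one vertex deleted. In $\tilde O(n/h^2)$ flops one can compute $F$ such that $FF^\top\approx_hL$ with probability $1-K^{-10}$. The matrices $F$, $F^\top$ and their inverses can be stored and applied within the same bound.
- **(F2)** [1] Fix $d'\ge3$ and $\delta>0$, and let $n\le n'\le n^{\lfloor d'/2\rfloor}$. Any $n$ points in $\mathbb R^{d'}$ can be preprocessed in time and space $O(n'^{1+\delta})$ so that the points in a query halfspace are reported in time $O(n\,n'^{-1/\lfloor d'/2\rfloor}\log n+\text{output})$.
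- **(F3)** [24] Any $n$ quadratic polynomials in $l$ variables have at most $O(n)^l$ sign patterns.

## 3 General Framework for CWIPM

**Linear programming formulation.** Block $t$ has $m$ left and $m$ right vertices. Each *transport edge* $e=(i,j)$ has vector $b_e=\mathbf e_i-\mathbf e_{m+j}$ and cost $c_e=1+D^{(t)}_{ij}$. Each vertex $i$ also has two *ground edges*, with $b_e=\pm\mathbf e_i$ and $c_e=4$.

Let $B$ be the block-diagonal matrix with rows $b_e^\top$. A subscript $t$ denotes restriction to block $t$. Put $\bar a_t=(0,-a^{(t)})$, $C_t=[I_m\ 0]$ and $C=[C_1\cdots C_N]$. We work with the primal-dual pair
$$\min\{c^\top x: B^\top x=\bar a+C^\top w,\ x\ge0\},\qquad \max\{\bar a^\top y: By\le c,\ Cy=0\}.\tag{2}$$
Every feasible point of (1) is feasible here, with its cost increased by $N$.

A *state* is a triple $(\tau,\lambda,w)$ with edge weights $\tau>0$. It determines
$$y=\arg\max_{y'}\ (\lambda\bar a+C^\top w)^\top y'+\sum_e\tau_e\ln(c_e-b_e^\top y').\tag{3}$$
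This problem separates over the blocks. Put $s=c-By$ and $x=\tau/s$, so that $B^\top x=\lambda\bar a+C^\top w$. The coupling constraint may be violated, and $u=Cy$ is its residual.

**Coupling weights.** Section 4 assigns fixed multipliers $\beta_e\in[1,\beta]$ with $\beta=\Lambda^{O(1)}$, equal to $1$ on ground edges. Let $\alpha=\Lambda^{-4}$, $\gamma_e=\beta_e(x_e/s_e)^{1-\alpha}$ and $\Gamma=\mathrm{Diag}(\gamma)$. Define
$$L=B^\top\Gamma B,\qquad S_t=C_tL_t^{-1}C_t^\top,\qquad S=\textstyle\sum_tS_t,$$
$$P=\Gamma^{1/2}BL^{-1}B^\top\Gamma^{1/2},\qquad Q=\Gamma^{1/2}BL^{-1}C^\top S^{-1}CL^{-1}B^\top\Gamma^{1/2}.$$
Both $P$ and $Q$ are orthogonal projections, of ranks $2Nm$ and $m$. The *score* of an edge $e$ in block $t$ is
$$\sigma_e=Q_{ee}+P_{ee}/N=\gamma_e\,b_e^\top M_tb_e,\qquad M_t=L_t^{-1}/N+L_t^{-1}C_t^\top S^{-1}C_tL_t^{-1}.$$
Thus $\sum_e\sigma_e=3m$.

**Lemma 3.1.** *Let $\gamma$ vary with $\psi=\dot\gamma/\gamma$. Then*

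**a)** $\sum_e\dot\sigma_e^2/\sigma_e\le\|\psi\|_\sigma^2$;

**b)** $|\dot\sigma_e/\sigma_e-\psi_e|\le2\sqrt N\|\psi_t\|_\sigma+\|\psi\|_\sigma$ *for $e$ in block $t$*;

**c)** $\|S^{-1/2}\dot SS^{-1/2}\|_F\le\|\psi\|_\sigma$.

Let $x^0$ equal $K^{-40}$ on transport edges and $\beta\Lambda/N$ on ground edges. Then raise $x^0$ on one ground edge per vertex, by at most $2/N$, so that $B^\top x^0=\bar a/N$. The *floors* are $f_e=c_ex^0_e$, and the initial state is $(f,1/N,0)$. Put
$$T_e=\max\{f_e,\sigma_e\},\qquad z=\ln(T/\tau),\qquad U=\|u\|^2_{S^{-1}},\qquad \nu_t=\textstyle\sum_{e\text{ in block }t}\tau_e,\qquad \nu=\sum_t\nu_t.$$
Let $\bar\nu=2(\sum_ef_e+3m)=\tilde O(m)$. We stop at $\lambda_1=4\bar\nu/\varepsilon$.

A state with $\lambda\le\lambda_1$ is *regular* if $\|z\|_\infty\le\Lambda^{-10}$, $U\le\Lambda^{-10}$ and $\|\ln(x/s)\|_\infty\le50\Lambda$. At a regular state $\gamma_es_e^2=(1+O(\Lambda^{-3}))\beta_e\tau_e$. Together with $P_{ee}\le N\sigma_e$, this gives
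$$\tau_e/2\le\gamma_es_e^2\le2\beta\tau_e,\qquad \sigma_e\le2\tau_e,\qquad \|b_e\|_{L^{-1}}\le2\sqrt Ns_e,\qquad 1\le\nu\le\bar\nu.\tag{4}$$

**Following the path.** We move the state by
$$\dot\tau=\tau g,\qquad\dot\lambda=\iota\lambda,\qquad\dot w=\iota w+v,$$
where $g$ and $v$ are controls and $\iota\in\{0,1\}$. The local and global *speeds* are defined by
$$\varphi_t^2=\|g_t\|_\tau^2+\iota\nu_t+\|v\|_{S_t}^2,\qquad\varphi^2=\textstyle\sum_t\varphi_t^2.$$

**Lemma 3.2.** *The initial state is regular, with $y=0$, $z=0$ and $U=0$. At every regular state:*

**a)** $c^\top x\le\lambda(\mathrm{OPT}+N)+2\nu$ *and* $\|\ln(x/s)\|_\infty\le45\Lambda$;

**b)** $\|\dot y_t\|_{L_t}=O(\beta\varphi_t)$ *and* $\|\dot u\|_{S^{-1}}+\|S^{-1/2}\dot SS^{-1/2}\|_F=O(\beta\varphi)$;

**c)** *for $e$ in block $t$,* $\dot s_e/s_e=O(\beta\sqrt N\varphi_t)$ *and* $\dot\sigma_e/\sigma_e=(1-\alpha)g_e+O(\beta)(\sqrt N\varphi_t+\varphi)$.

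Let $q=\Lambda^{12}$. The ideal controls are $g^*=\sinh(qz)$ and $v^*=-e^{qU}S^{-1}u$. A motion is *admissible* if $\iota=1$ and
$$|g_e-g_e^*|\le\frac{1+|g^*_e|}{q\beta}\ \text{ for all }e,\qquad\|v-v^*\|_S\le\frac{1+\|v^*\|_S}{q\beta}.\tag{5}$$
A *reset* takes some transport edges of one block with $\sigma_e\le(1-\Lambda^{-3})\tau_e$ and instantly sets $\tau_e=f_e$ on them.

**Lemma 3.3.** *Start from the initial state and run until $\lambda=\lambda_1$, or until any earlier time. Suppose that the motion is admissible whenever the state is regular, apart from at most $K^2$ resets. Then the state stays regular and $\int\varphi=\tilde O(\sqrt m)$. Moreover, for every block $t$ and time interval $I$,*
$$\int_I\|g_t\|_\infty=\tilde O\Big(1+\int_I(\sqrt N\varphi_t+\varphi)\Big).\tag{6}$$

## 4 Efficient Methods for Storing and Solving the Normal Equations

There are two variants, (a) for arbitrary costs and (b) for squared Euclidean costs. Each transport edge gets a level $j_e\in\{0,\dots,J\}$, the same in all blocks. We set $\beta_e=\varrho^{j_e}$ and $\beta=\varrho^J$, where
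$$\text{(a)}\ \ \varrho=1+1/\Lambda,\ \ J=\lceil10\Lambda\rceil;\qquad\qquad\text{(b)}\ \ \varrho=\Lambda^3,\ \ J=\lceil1/\delta\rceil.$$
The remaining parameters are $h=(q\beta)^{-4}$, $k=\lceil\Lambda^2/h^2\rceil$ and $\kappa=\lceil k\Lambda^2\rceil$.

**Random levels.** In variant (a), for each $j<J$ and each vertex $i$, independently draw a $\kappa$-wise independent hash function $\chi_{j,i}$ from the vertices to $\{0,1\}$. An edge with ends $i,i'$ passes test $j$ if $\chi_{j,i}(i')=\chi_{j,i'}(i)$. Its level is the number of tests $0,1,\dots$ that it passes before its first failure.

In variant (b), build a tree of vertex sets whose root contains all $2m$ vertices. Let $R=\lceil2\kappa m^\delta\rceil$. A node with more than $R$ vertices has $R$ children, and each of its vertices joins $\kappa$ independently and uniformly chosen children. The level of an edge is the greatest depth of a node containing both of its ends.

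A *screen* of a block is a set of transport edges of the form
$$\{e:\|Z^\top b_e\|_2^2>(c_e-b_e^\top y')^2\},\qquad Z\in\mathbb R^{2m\times k},\ y'\in\mathbb R^{2m}.$$
Let $n=m$ in variant (a) and $n=m^{1+\delta}$ in variant (b).

**Lemma 4.1.** *With high probability, the levels are at most $J$, occupy $\tilde O(m)$ memory, and can each be evaluated in $\tilde O(1)$ time. Moreover, for every $j$, every screen with no edge of level above $j$ has $\tilde O(n)$ edges of level $j$.*

The lemma covers all screens at once, so it applies even though the iterates depend on the levels.

We next solve systems in $S$. Given factors with $F_tF_t^\top\approx_hL_t$, let $G_t=C_tF_t^{-\top}$ and $\tilde S=\sum_tG_tG_t^\top$. Below, $\xi$ and $\xi_t$ are fresh standard Gaussian vectors.

**Krylov method when $N\le m$.** Take $H=\tilde S$ without forming it, and solve for all right-hand sides together by block conjugate gradients [21]. The vector $H^{-1}\sum_tG_t\xi_t$ has law $\mathcal N(0,H^{-1})$.

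**Sampling method when $m^2$ memory is available.** Let $\pi$ be a distribution on the blocks with $\pi_t\ge\nu_t/(2\nu)$. Draw $\lceil\Lambda^4\bar\nu/h^2\rceil$ independent vectors $\pi_t^{-1/2}G_t\xi$ with $t\sim\pi$. Let $H$ be the average of their outer products, and invert its Cholesky factor.

**Lemma 4.2.** *Suppose that the state is regular and that each $F_t^{-1}$ and $F_t^{-\top}$ can be applied in $\tilde O(n)$ flops. With probability $1-K^{-10}$, both methods give $H\approx_{2h}S$. One solve with $H$ and $\tilde O(\sqrt N)$ independent samples from $\mathcal N(0,H^{-1})$ cost:*

**a)** *$\tilde O(Nmn)$ flops and $\tilde O(Nm)$ extra memory for the Krylov method;*

**b)** *$\tilde O(Nm+mn+m^{\omega+\delta})$ flops and $\tilde O(Nm+m^2)$ extra memory for the sampling method.*

**The algorithm.** Only *awake* edges are stored. Ground edges are always awake. Every other edge is either awake or *dormant*, and a dormant edge has $\tau_e=f_e$ and $g_e=0$. A *visit* to block $t$ has two parts.

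*Recenter.* Compute an accurate approximation $\tilde y_t$ of $y_t$ from the awake edges. It defines approximations $\tilde s$ and $\tilde\gamma$. Compute $F_t$ by (F1).

*Reweight.* Take the next group $\zeta_1,\dots,\zeta_k$ of samples from $\mathcal N(0,H^{-1})$, and define
$$\eta_i=N^{-1/2}F_t^{-\top}\xi_i+L_t^{-1}C_t^\top\zeta_i,\qquad\ell_e=\frac1k\sum_{i=1}^k(b_e^\top\eta_i)^2.$$
The new awake transport edges are those with
$$\beta_e\ell_e>(1-\Lambda^{-2})\tilde s_e^2.\tag{7}$$
Reset the edges that become dormant. On the awake edges set $g_e=\sinh(q\hat z_e)$, where $\hat z_e=\ln(\max\{f_e,\tilde\gamma_e\ell_e\}/\tau_e)$. Estimate the speed by
$$\bar\varphi_t^2=\sum_{e\text{ awake}}\tau_e(1+g_e^2)+\|G_t^\top v\|_2^2.$$

> **Algorithm 1 (CWIPM).** Draw the levels. Start from the initial state with $\tilde y=0$ and all transport edges dormant. Repeat the following *iteration* until $\lambda=\lambda_1$.
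>
> 1. Recenter every block, and put $\tilde u=C\tilde y$.
> 2. Using Lemma 4.2, set $v=-\exp(q\,\tilde u^\top H^{-1}\tilde u)H^{-1}\tilde u$, and draw $\tilde O(\sqrt N)$ groups of $k$ samples. Every block uses the $i$-th group at its $i$-th visit of this iteration.
> 3. Reweight every block.
> 4. Let time run with $\iota=1$ and the current controls. Visit block $t$ whenever the integral of $\sqrt N\bar\varphi_t+\|g_t\|_\infty$ since its last visit reaches $h$. End the iteration when the integral of $(\sum_t\bar\varphi_t^2)^{1/2}$ since step 3 reaches $h$, or when $\lambda=\lambda_1$.
>
> Finally, recenter every block and round the plans as in Appendix F.

Between visits, $\tau$, $\lambda$ and $w$ are explicit exponentials in time. Step 4 is therefore simulated with a priority queue of visit times.

**Complexity analysis.** Variant (a) uses the Krylov method if $N\le m$ and the sampling method otherwise. Variant (b) always uses the sampling method.

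**Theorem 4.3.** *With probability at least $1-1/K$, CWIPM stops after $\tilde O(\sqrt m)$ iterations. It returns an exactly feasible solution of (1), in sparse form, of cost at most $\mathrm{OPT}+\varepsilon$.*

**a)** *For arbitrary costs, an iteration takes $\tilde O(Nm^2)$ flops on average, and the memory usage is $\tilde O(Nm)$.*

**b)** *For squared Euclidean costs in fixed dimension $d\ge2$ and any fixed $\delta>0$, an iteration takes $\tilde O(Nm^{e_d+\delta}+m^{\omega+\delta})$ flops on average, where $e_d=2-2/(\lceil d/2\rceil+1)$. The memory usage is $\tilde O(Nm^{1+\delta}+m^2)$.*

Here $e_2=1$ and $e_3=e_4=4/3$.

The saving of a factor $m$ also applies to a single system of [12]. Let $\bar A$ be the constraint matrix of (1) together with the row $\mathbf 1^\top w=1$, after deleting the first row of each system $\Pi^{(t)}\mathbf 1=w$. It has full row rank [12, Lemma 3.1].

**Proposition 4.4.** *Given read-only access to any positive diagonal matrix $D$, a system in $\bar AD\bar A^\top$ can be solved to relative error $\varepsilon$ in the norm of that matrix, with high probability, in $\tilde O(Nm^2)$ flops and $\tilde O(Nm)$ memory.*

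## 5 Discussion

The results are theoretical. The hidden powers of $\Lambda$ are large, and we report no experiments. We do not analyze rounding errors. In particular, for $N\le m$, Theorem 4.3 a) relies on the finite termination of conjugate gradients in exact arithmetic. The sampling method avoids this at the price of $\tilde O(m^2)$ extra memory and an $m^{\omega+\delta}$ term per iteration. Padding is wasteful when the support sizes differ greatly, and we do not treat free supports.

## A Proof of Lemma 3.1

If $Y$ is the orthogonal projection onto $\Gamma^{1/2}\mathcal X$ for a fixed subspace $\mathcal X$, differentiation gives
$$\dot Y_{ee}=Y_{ee}\psi_e-\sum_{e'}Y_{ee'}^2\psi_{e'}.$$
This applies to $P$, and to $P-Q$, which projects onto $\Gamma^{1/2}B\ker C$. Combining the two formulas yields $\dot\sigma=W\psi$ with
$$W=Q\circ(I-2P+Q)+\tfrac1NP\circ(I-P).$$

**a)** The matrices $I-2P+Q$ and $I-P$ have spectrum in $[-1,1]$. By the Schur product theorem, $-\Sigma\preceq W\preceq\Sigma$ for $\Sigma=\mathrm{Diag}(\sigma)$. Hence $\|\Sigma^{-1/2}W\Sigma^{-1/2}\|\le1$, which is the claim.

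**b)** We have
$$\dot\sigma_e-\sigma_e\psi_e=\sum_{e'}Q_{ee'}^2\psi_{e'}-\sum_{e'}P_{ee'}(2Q+P/N)_{ee'}\psi_{e'}.$$
Since $|Q_{ee'}|\le\sqrt{\sigma_e\sigma_{e'}}$ and $\sum_{e'}Q_{ee'}^2\le\sigma_e$, Cauchy–Schwarz bounds the first sum by $\sigma_e\|\psi\|_\sigma$ in absolute value.

The second sum runs over block $t$ only, because $P$ is block diagonal. Here $|(2Q+P/N)_{ee'}|\le2\sqrt{\sigma_e\sigma_{e'}}$ and $\sum_{e'}P_{ee'}^2\le N\sigma_e$. So this sum is at most $2\sqrt N\sigma_e\|\psi_t\|_\sigma$ in absolute value.

**c)** From $\dot S=-CL^{-1}B^\top\dot\Gamma BL^{-1}C^\top$, the squared norm equals $\psi^\top(Q\circ Q)\psi$. This is at most $\sum_eQ_{ee}\psi_e^2$. ∎

## B Proof of Lemma 3.2

At the initial state, $y=0$ satisfies the optimality condition of (3), with $x=x^0$ and $s=c$. Thus $U=0$ and $\gamma_e=\Theta(\beta_ex_e^0)$. The ground edges dominate $L_t$, so its eigenvalues are $\Theta(\beta\Lambda/N)$, and those of $S$ are $\Theta(N^2/(\beta\Lambda))$. Hence $\|M_t\|=O(1/(\beta\Lambda))$ and $\sigma_e=O(f_e/\Lambda)$. This gives $z=0$.

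**a)** Let $y'=y-L^{-1}C^\top S^{-1}u$, so that $Cy'=0$. By (4),
$$|b_e^\top(y'-y)|\le\sqrt{Q_{ee}U/\gamma_e}\le2s_e\sqrt U\le s_e.$$
So $y'$ is dual feasible in (2), with slack $s'\le2s$. By weak duality,
$$c^\top x=x^\top s'+\lambda\bar a^\top y'\le2\nu+\lambda(\mathrm{OPT}+N).$$
In particular $x_e\le K^2$. Also $\tau_e\ge K^{-40}/2$, and $s_e\le10$ because $\|y\|_\infty\le4$. The bound on $\ln(x/s)$ follows from $x_e/s_e=x_e^2/\tau_e=\tau_e/s_e^2$.

**b), c)** Put $p=\dot x/x$ and $r=\dot s/s$. Then $g=p+r$ and $\psi=(1-\alpha)(p-r)$. Differentiating the constraints gives $B^\top\dot x=\iota B^\top x+C^\top v$ and $\dot s=-B\dot y$. Therefore
$$-\langle p_t,r_t\rangle_\tau=\dot x_t^\top B_t\dot y_t=-\iota\langle\mathbf 1,r_t\rangle_\tau+v^\top C_t\dot y_t.\tag{8}$$
By (4), $\|\dot y_t\|_{L_t}\le\sqrt{2\beta}\|r_t\|_\tau$. Substituting $p=g-r$ in (8) and applying Cauchy–Schwarz gives
$$\|r_t\|_\tau\le\|g_t\|_\tau+\iota\sqrt{\nu_t}+\sqrt{2\beta}\|v\|_{S_t}.$$
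Thus $\|\dot y_t\|_{L_t}$ and $\|\psi_t\|_\sigma$ are $O(\beta\varphi_t)$. Next, $\|\dot u\|_{S^{-1}}\le\|\dot y\|_L$ because $S=CL^{-1}C^\top$, and $|r_e|\le2\sqrt N\|\dot y_t\|_{L_t}$ by (4). The remaining claims follow from Lemma 3.1 b) and c), with $\psi_e=(1-\alpha)(g_e-2r_e)$. ∎

## C Proof of Lemma 3.3

We work up to the first time at which regularity could fail. The total time is $\ln(N\lambda_1)=O(\Lambda)$. Between resets all quantities are Lipschitz, and derivatives are taken almost everywhere. Define
$$V=\frac1q\sum_e\tau_e\cosh(qz_e)+\frac1qe^{qU},\qquad E=\|p\|_\tau^2+\|r\|_\tau^2.$$

**Size of the controls.** We have $\|g\|_\tau^2\le2E$. Since $C^\top v=B^\top(\dot x-x)$, (4) gives
$$\|v\|_S^2\le\sum_e(\dot x_e-x_e)^2/\gamma_e\le2\|p-\mathbf 1\|_\tau^2.$$
So $\varphi^2=O(E+\nu)$. By (5), the same bound holds for $\|g^*\|_\tau^2$, $\|\cosh(qz)\|_\tau^2$ and $\|v^*\|_S^2$.

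**The first term of $V$.** Each $\dot T_e$ is $0$ or $\dot\sigma_e$, and $T_e\ge\sigma_e$. Lemma 3.1 a) therefore gives
$$\|\dot T/T\|_\tau\le e^{\|z\|_\infty}\|\psi\|_\tau\le(1-\alpha/2)\|p-r\|_\tau.$$
Note that $\|p+r\|_\tau\|p-r\|_\tau\le E$ and $\|g\|_\tau^2=E+2\langle p,r\rangle_\tau$. Using $\dot z=\dot T/T-g$ and summing (8) over the blocks,
$$\langle g,\dot z\rangle_\tau\le-\frac\alpha2E-2\langle p,r\rangle_\tau\le-\frac\alpha2E+2\sqrt{\nu E}+2v^\top\dot u.$$
The derivative of the first term of $V$ is $\langle g^*,\dot z\rangle_\tau+q^{-1}\langle g,\cosh(qz)\rangle_\tau$. By (5), it differs from $\langle g,\dot z\rangle_\tau$ by $O((E+\nu)/q)$.

**The second term of $V$.** By Lemma 3.1 c), its derivative is at most
$$-2v^{*\top}\dot u+e^{qU}U\|\psi\|_\sigma=-2v^{*\top}\dot u+\sqrt U\,\|v^*\|_S\|\psi\|_\sigma.$$
The last summand is $O(\Lambda^{-5}(E+\nu))$. Since $\|\dot u\|_{S^{-1}}\le\sqrt{2\beta E}$, (5) gives $(v-v^*)^\top\dot u=O((E+\nu)/q)$. So the terms in $\dot u$ cancel up to this error, and
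$$\dot V\le-\frac\alpha2E+2\sqrt{\nu E}+O(\Lambda^{-5})(E+\nu)\le-\frac\alpha4E+O(\bar\nu/\alpha).\tag{9}$$

**Resets.** An edge being reset has $\sigma_e<T_e$, and so $T_e=f_e$. Realize the reset as a motion of unit duration with $\iota=0$ and $v=0$. On the reset edges, $g_e$ is the value of $z_e$ before the reset, and elsewhere $g_e=0$. The speed of this motion is at most $2mK^{-20}$.

By Lemma 3.2, the reset edges keep $T_e=f_e$, so their $z_e$ move linearly to $0$. Every other $z_e$ changes by at most $K^{-17}$. So do $U$, each $\ln s_e$, and $y$, $u$, $S$ in the norms of Lemma 3.2 b). Since $V\ge1/q$, a reset multiplies $V$ by at most $1+K^{-16}$.

**Conclusion.** Initially $V=(\nu+1)/q$. By (9) and the bound on resets, $V=\tilde O(m)$ throughout and $\int E=\tilde O(m)$. Cauchy–Schwarz gives $\int\varphi=\tilde O(\sqrt m)$. Since $\tau_e\ge K^{-40}/2$, the bound on $V$ implies that $\|z\|_\infty$ and $U$ are $O(\Lambda/q)=O(\Lambda^{-11})$. With Lemma 3.2 a), all three regularity conditions hold with room to spare, so none can fail.

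For (6), Lemma 3.2 c) shows that $\dot z_e$ is either $-g_e$ or $-\alpha g_e+O(\beta)(\sqrt N\varphi_t+\varphi)$. If $e$ maximizes $|z_e|$ in block $t$, then (5) gives $\mathrm{sign}(z_e)g_e\ge\|g_t\|_\infty/2-1$. As $\varphi\ge1$, the derivative of $\|z_t\|_\infty$ is at most
$$-\frac\alpha2\|g_t\|_\infty+O(\beta)(\sqrt N\varphi_t+\varphi).$$
Integrate this over $I$. We have $0\le\|z_t\|_\infty\le1$, and resets add at most $K^{-15}$ in total, so (6) follows. ∎

## D Proof of Lemma 4.1

The restriction of a screen to a set of $l$ vertices is determined by the signs of at most $l^2$ quadratics in $l(k+1)$ variables. By (F3), there are $\exp(O(lk\Lambda))$ ways to choose a block, a set of $l$ vertices and such a restriction. A failure probability of $2^{-\kappa l/2}$ per choice therefore survives a union bound over all choices and all $l$.

We also use the following fact. A bipartite graph whose number of edges exceeds $\Delta$ times its number of vertices has a nonempty induced subgraph of minimum degree greater than $\Delta$. Call this subgraph a *$\Delta$-core*. If it has $l$ vertices, its larger side has at least $l/2$.

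**Variant (a).** Polynomial hashing gives the bounds on storage and evaluation. The probability that some edge has level $J$ is at most $m^22^{-J}\le K^{-4}$.

Fix $j<J$ and condition on the earlier tests. Suppose that a screen has more than $2\kappa m$ edges of level $j$ and none of higher level. Then its edges of level at least $j$ contain a $\kappa$-core, all of whose edges fail test $j$.

For a fixed core, condition also on the hash functions of its smaller side. Each vertex of the larger side fails on all its core edges with probability at most $2^{-\kappa}$, independently of the others. This gives the required $2^{-\kappa l/2}$.

**Variant (b).** By the Chernoff bound, each child of a node $X$ has at most $2\kappa|X|/R\le m^{-\delta}|X|$ vertices, except with probability $e^{-\kappa/3}$. So the depth is at most $J$. A vertex lies in at most $\kappa^j$ nodes of depth $j$. Since $J$ is constant, this gives the bounds on storage and evaluation.

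Fix a node $X$ that has children. Any $R$ of its vertices together join more than half of the children, except with total probability $(2m)^R2^R2^{-\kappa R}$.

Now fix an $R$-core in $X$, and condition on choices of its smaller side that have this property. A vertex of the larger side avoids all children joined by its neighbors with probability at most $2^{-\kappa}$, independently of the others. By the union bound, a screen with no edge inside a child of $X$ has at most $R|X|$ edges inside $X$. The same holds trivially for a leaf. Summing over the nodes of depth $j$ gives at most $2mR\kappa^j=\tilde O(m^{1+\delta})$ edges. ∎

## E Proof of Lemma 4.2

The assumption on the factors gives $\tilde S\approx_hS$.

**a)** Let $Y$ hold the $l=\tilde O(\sqrt N)$ right-hand sides. Forming them costs $\tilde O(lNn)$. Let $X_0$ be an $H$-orthonormal basis of their span. Let $X_{i+1}$ be an $H$-orthonormal basis of the span of $HX_i$ after its components along $X_i$ and $X_{i-1}$ have been removed.

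Since $H$ is self-adjoint in the $H$-inner product, $X_{i+1}$ is $H$-orthogonal to all earlier blocks. So the process ends after at most $m$ columns in total. Their span is invariant under $H$ and contains the columns of $Y$, whence $H^{-1}Y=\sum_iX_iX_i^\top Y$.

Each column costs $O(1)$ products with $H$, at $\tilde O(Nn)$ flops each, and $O(ml)$ further flops. Only three consecutive blocks and the running sum are kept.

**b)** The outer products have mean $\tilde S$. We have
$$\mathrm{tr}(S^{-1}S_t)=\sum_{e\text{ in block }t}Q_{ee}\le2\nu_t.$$
So, given $t$, a sampled vector is Gaussian with expected squared $\tilde S^{-1}$-norm $O(\nu)$. This squared norm exceeds $\Lambda^2\bar\nu$ with probability $e^{-\Omega(\Lambda^2)}$. Truncating there changes the mean by a relative $e^{-\Omega(\Lambda^2)}$, and the matrix Chernoff bound [23] gives $H\approx_h\tilde S$.

Drawing the vectors costs $\tilde O(N+mn)$. Forming, factoring and inverting $H$ costs $\tilde O(m^{\omega+\delta})$. If $\sqrt N\le m$, the samples take $\tilde O(1)$ matrix products. Otherwise direct multiplication costs $\tilde O(\sqrt Nm^2)\le\tilde O(Nm)$. ∎

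## F Proof of Theorem 4.3

We argue by induction over the visits. Assume that the motion so far was admissible, that the state is regular, and that fewer than $K^2$ visits have occurred.

**Recentering.** By (4), the dormant edges of a block have $\sum P_{ee}\le4Nm^2K^{-40}\le K^{-37}$. Dropping them changes $L_t$ by at most this relative amount.

Let $\Phi$ be the part of (3) belonging to block $t$, without the dormant terms. By (4), $\|\nabla\Phi(y_t)\|_{L_t^{-1}}\le K^{-37}$. On the $L_t$-ball of radius $1/(4\sqrt N)$ around $y_t$, all slacks are within a factor $2$ of $s$. On that ball, therefore,
$$\Omega(1/\beta)L_t\preceq-\nabla^2\Phi\preceq O(1)L_t.$$
So the maximizer of $\Phi$ is within $K^{-36}$ of $y_t$.

As shown below for the interval just completed, the previous $\tilde y_t$ is within $O(\beta h/\sqrt N)$ of $y_t$, and the previous $F_tF_t^\top$ is within a factor $2$ of $L_t$. Run gradient ascent preconditioned by that matrix, with a small constant step. It contracts toward the maximizer by a factor $1-\Omega(1/\beta)$ in the norm of the preconditioner, and so stays in the ball.

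After $\tilde O(1)$ steps, $\|\tilde y_t-y_t\|_{L_t}\le K^{-35}$. By (4), all $\tilde s_e$ and $\tilde\gamma_e$ have relative error at most $K^{-33}$. Applying (F1) to the awake edges gives $F_tF_t^\top\approx_hL_t$.

**Reweighting.** We compute $L_t^{-1}C_t^\top\zeta_i$ by $\tilde O(1)$ preconditioned Richardson steps on the awake edges. This perturbs each $b_e^\top\eta_i$ by at most $K^{-25}s_e$.

Within an iteration, the evolution of a block depends only on the samples and coins that it has already used. The other blocks only determine when the iteration ends. If we imagine the block running on without that stop, its state at its $i$-th visit is independent of the $i$-th group. Gaussian concentration therefore applies to $\ell_e$, with relative error $h$ and failure probability $e^{-\Omega(\Lambda^2)}$.

As shown below, $H\approx_{O(\beta h)}S$ throughout the iteration. So the covariance of $\eta_i$ is $\approx_{O(\beta h)}M_t$. For every edge of the block we obtain
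$$\hat z_e=z_e+O(\beta h),\qquad\beta_e\ell_e/\tilde s_e^2=\sigma_e/\tau_e+O(\Lambda^{-3}).\tag{10}$$
Edges that fail (7) thus have $\sigma_e\le(1-\Lambda^{-2}/2)\tau_e$, so the reset is allowed. Also $\bar\varphi_t=(1+o(1))\varphi_t$.

For each $j$, the set $\{e:\varrho^j\ell_e>(1-\Lambda^{-2})\tilde s_e^2\}$ is a screen, and it contains the awake edges of level $j$. An edge of higher level in this screen would have
$$\beta_e\ell_e/\tilde s_e^2>(1+1/\Lambda)(1-\Lambda^{-2}).$$
This contradicts (10), because $\sigma_e/\tau_e\le e^{\|z\|_\infty}$. By Lemma 4.1, each block has $\tilde O(n)$ awake edges.

**Between visits.** As long as $\varphi_t\le2\bar\varphi_t$, step 4 and Lemma 3.2 show that $y_t$ moves by $O(\beta h/\sqrt N)$ in the $L_t$-norm. They also show that each $\ln\tau_e$, $\ln s_e$ and $\ln\gamma_e$ of the block moves by $O(\beta h)$. Since $g_t$ and $v$ are constant, $\varphi_t=(1+o(1))\bar\varphi_t$ persists until the next visit.

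Consequently $\int\varphi\le2h$ over an iteration. By Lemma 3.2 b) and the bound on resets in Appendix C, we have $H\approx_{O(\beta h)}S$ and $\|u-\tilde u\|_{S^{-1}}=O(\beta h)$ throughout it. By Lemma 3.2 c), each $\ln\sigma_e$ moves by $O(\beta h)$ between visits to its block.

We can now check (5).

- Dormant edges keep $\sigma_e<f_e=\tau_e$, so $g_e=g_e^*=0$.
- Awake edges keep $z_e=\hat z_e+O(\beta h)$, so $|g_e-g_e^*|=O(q\beta h)(1+|g_e^*|)$.
- We have $\|v-v^*\|_S=O(q\beta h)e^{qU}$. Separating the cases $U\le1/q$ and $U>1/q$ gives $e^{qU}\le3+\sqrt q\|v^*\|_S$.

Since $h=(q\beta)^{-4}$, the motion is admissible. By Lemma 3.3 the state stays regular.

**Counting.** Every iteration but the last has $\int\varphi\ge h/2$. So there are $\tilde O(\sqrt m)$ iterations.

By (6) and $\sum_t\sqrt N\varphi_t\le N\varphi$, the total number of visits is $\tilde O(N\sqrt m)$, which is less than $K^2$. Applying (6) to a single iteration shows that a block is visited $\tilde O(\sqrt N)$ times during it. Step 2 draws this many groups, so the samples never run out.

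This closes the induction. A union bound over all visits and edges gives success probability at least $1-1/K$.

**Cost.** Apart from finding the edges that satisfy (7), a visit takes $\tilde O(n)$ flops. Each block occupies $\tilde O(n)$ memory.

In variant (a), we test the $m^2$ edges one at a time, in $\tilde O(m^2)$ flops. The coupling solver takes $\tilde O(Nm^2)$ flops and $\tilde O(Nm)$ memory, by Lemma 4.2 a) if $N\le m$ and by Lemma 4.2 b) with a small $\delta$ otherwise. This gives the bounds in a).

In variant (b), we may assume that $e_d+\delta\le2$. For each sample $\eta_i$, each depth $j$ and each node of depth $j$, we report the edges inside the node with
$$2\varrho^{j/2}|b_e^\top\eta_i|>\tilde s_e,\tag{11}$$
and test them against (7). Every edge of level $j$ that satisfies (7) is reported for some $i$.

The edges satisfying (11) form a screen. An edge of level above $j$ has $b_e^\top M_tb_e\le2s_e^2\varrho^{-j-1}$. Hence $|b_e^\top\eta_i|=O(\Lambda s_e\varrho^{-(j+1)/2})$, except with probability $e^{-\Omega(\Lambda^2)}$. As $\varrho=\Lambda^3$, such an edge is not in the screen. By Lemma 4.1, only $\tilde O(n)$ edges are reported, each $\tilde O(1)$ times.

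Condition (11) says that $b_e^\top y'>c_e$ for one of the two vectors $y'=\tilde y_t\pm2\varrho^{j/2}\eta_i$. For a fixed left vertex, this is a halfspace condition on the lifted right points
$$\big(\mathbf q^{(t)}_l,\ \|\mathbf q^{(t)}_l\|^2+y'_{m+l}\big)\in\mathbb R^{d+1}.$$
Apply (F2) with $n'$ equal to the number of points raised to the power $e_d$. A node $X$ then costs $\tilde O(|X|^{e_d+\delta})$ plus its output. The node sizes sum to $\tilde O(m)$, so a visit costs $\tilde O(m^{e_d+\delta})$. Only one range-reporting structure is kept at a time. With Lemma 4.2 b), this gives the bounds in b).

**Rounding.** At the end, $c^\top x/\lambda_1\le\mathrm{OPT}+N+\varepsilon/2$ by Lemma 3.2 a). The same lemma gives $\|L_t\|\le K^{48}$, so $\|b_e\|_{L^{-1}}\ge K^{-24}$. By (4), each dormant edge has $x_e\le K^{-15}$.

Let $\Pi^{(t)}$ have entries $\tau_e/(\lambda_1\tilde s_e)$ on the awake transport edges and zero elsewhere. Together these plans are within $K^{-12}$, in $\ell_1$, of the transport part of $x/\lambda_1$. Put
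$$\epsilon_t=\|\Pi^{(t)}\mathbf 1-w/\lambda_1\|_1+\|\Pi^{(t)\top}\mathbf 1-a^{(t)}\|_1.$$
Then $\sum_t\epsilon_t$ is at most the total flow of $x/\lambda_1$ on ground edges, plus $2K^{-12}$.

Take the block with the least $\epsilon_t$, and normalize its row sums to a probability vector $\hat w$. If they all vanish, take any probability vector. In either case $\|\hat w-w/\lambda_1\|_1\le\min_t\epsilon_t$.

In each plan, scale down the rows whose sums exceed $\hat w$, and then the columns whose sums exceed $a^{(t)}$. Mass at least $1-2\epsilon_t$ remains. Fill the deficits by the north-west corner rule, which adds at most $2m$ entries of total $c$-cost at most $4\epsilon_t$.

The discarded ground edges have cost $4$ and pay for these additions. The result is feasible for (1) and has $c$-cost at most $\mathrm{OPT}+N+\varepsilon/2+O(K^{-12})$. Subtracting $N$ completes the proof. ∎

## G Proof of Proposition 4.4

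After negating the rows that come from $\Pi^{(t)}\mathbf 1=w$, we have
$$\bar AD\bar A^\top=(L'\oplus0)+YY^\top.$$
Here $L'$ is block diagonal, and each block is the Laplacian of a weighted complete bipartite graph with the row and column of one vertex deleted. The matrix $Y$ comes from the $m$ columns of $w$ and has $O(Nm)$ nonzero entries.

One pass over a block yields a constant-factor spectral sparsifier with $\tilde O(m)$ edges, in $\tilde O(m^2)$ flops and $\tilde O(m)$ memory [14]. With (F1), we obtain $\tilde L\approx_{1/4}L'$ such that $\tilde L$ and $\tilde L^{-1}$ can be applied in $\tilde O(Nm)$ flops. Then $H'=(\tilde L\oplus0)+YY^\top$ satisfies $H'\approx_{1/4}\bar AD\bar A^\top$.

The matrix $H'$ differs from $\tilde L\oplus1$ by rank at most $m+1$. Conjugate gradients preconditioned by $\tilde L\oplus1$ therefore solves a system in $H'$ within $m+2$ steps, or $\tilde O(Nm^2)$ flops. Finally, $O(\Lambda)$ Richardson steps preconditioned by $H'$ reach relative error $\varepsilon$, and each step makes one pass over $D$. ∎

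## References

[1] P. K. Agarwal, J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 1995.

[2] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[3] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021.

[4] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[5] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.

[6] J. van den Brand et al. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[7] J. van den Brand et al. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.

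[8] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[9] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547.

[10] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[11] D. Dvinskikh, D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. *AISTATS*, 2021.

[12] D. Ge, H. Wang, Z. Xiong, Y. Ye. Interior-point methods strike back: solving the Wasserstein barycenter problem. *NeurIPS*, 2019.

[13] S. Jiang, R. Kyng, G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[14] R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. *SODA*, 2017.

[15] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.

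[16] Y. T. Lee, A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

[17] Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. *FOCS*, 2015.

[18] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[19] T. Lin, N. Ho, X. Chen, M. Cuturi, M. I. Jordan. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. *NeurIPS*, 2020.

[20] S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

[21] D. P. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.*, 1980.

[22] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

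[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[25] G. Zhang, Y. Yuan, D. Sun. An efficient HPR algorithm for the Wasserstein barycenter problem with $O(\mathrm{Dim}(P)/\varepsilon)$ computational complexity. arXiv:2211.14881.
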